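# Local minima are global for the full replica symmetry breaking functional of the Ising spin glass on random regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the full replica symmetry breaking variational problem for the Ising spin glass on a random $c$-regular graph. We allow any $c\ge3$, any positive temperature, symmetric integrable couplings and integrable i.i.d. fields. Order parameters are compared in a weighted $L^2$ distance between their multi-overlaps, and we work in the completion for this distance.

The functional need not be convex, but we prove that it obeys a Jensen inequality. Any random order parameter can be replaced by a deterministic one without increasing the mean of the functional or the mean squared distance to any other order parameter. Hence every local minimum is global and gives the equilibrium free energy, and the sublevel sets are path connected.

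If $c=3$, or if $c$ is even and the field is zero or centered Gaussian, the minimizer is unique. It is then the only linearly stable solution of the self-consistency equation.

## 1 Introduction

Parisi's replica symmetry breaking (RSB) formula for the Sherrington–Kirkpatrick model was proved by Guerra and Talagrand [1]. Auffinger and Chen [2] later showed that the Parisi functional is strictly convex. In that model the order parameter is therefore unique, and a candidate can be certified by examining only its small perturbations.

On sparse graphs the corresponding theory is the cavity method of Mézard and Parisi [3]. Its functionals are upper bounds on the limit of $N^{-1}\mathbb E\log Z_N$ [4, 5]. For regular graphs, Coja-Oghlan and Perkins [6] obtained an exact formula over a larger class of trial objects. For Poisson degrees, the Mézard–Parisi bound was recently proved to be sharp [7, 8]. Panchenko [9] then found a general structure theorem from which such formulas follow by a cavity computation. These results identify the value of an infimum, but do not say how to recognize a point where it is attained.

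Concetti [10] formulated the full-RSB theory on random regular graphs as two nested variational problems. For the inner, *auxiliary* problem he proved that the stationary point exists, is unique and is the global optimum. For the outer, *physical* problem he derived self-consistency equations and conjectured that their solution gives the equilibrium free energy. Some rule for selecting a solution is needed, since in zero field the paramagnet solves these equations at every temperature.

This paper gives such a rule. For symmetric couplings and every connectivity, an order parameter gives the equilibrium free energy if and only if it is a local minimum in the multi-overlap distance. This follows from Theorem 3.1, a counterpart of the Auffinger–Chen convexity theorem. We know of no earlier result of this kind for diluted models. For $c=3$, and for even $c$ under a condition on the field that includes zero field, Theorem 3.3 adds uniqueness and reduces the rule to linear stability.

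The main step is to identify the minimum of the functional plus a squared distance with the free energy of another spin system. Convexity of that free energy forces a large family of penalized problems to have unique minimizers. Duality then gives the Jensen inequality.

Several ingredients are borrowed.

- Systems enriched by hierarchical fields were studied in the fully connected case by Mourrat and Panchenko [11].
- The derivation of differentiability from convexity and a variational bound follows Panchenko [12].
- The passage from unique nearest points to convexity is in the spirit of Klee [13].
- Cut edges carrying trial fields are used in [14] to prove uniqueness in the independent set problem.
- The equality between the free energy and the minimum rests on [9]. We use it as a tool, and prove the enriched version that we need.

Section 2 constructs the functional and Section 3 states the results. Section 4 computes the free energy of the enriched system. Sections 5 and 6 prove the two theorems.

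## 2 The full-RSB free energy functional

We first recall the model and the discrete-RSB recursion. We then embed the order parameters in a Hilbert space, where the functional is a polynomial.

### 2.1 The model

Fix $c\ge3$ and $0<\beta<\infty$. On a uniformly random simple $c$-regular graph with $N$ vertices, set
$$Z_N=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{ij\text{ edge}}J_{ij}\sigma_i\sigma_j+\beta\sum_iB_i\sigma_i\Big),\qquad F=\lim_{N\to\infty}\frac1N\mathbb E\log Z_N .$$
The couplings are i.i.d., symmetric, integrable and not identically zero. The fields are i.i.d. and integrable. Graph, couplings and fields are independent. These assumptions hold throughout. We write
$$\theta=\tanh\beta J,\qquad \kappa=\mathbb E\log\cosh\beta J .$$

### 2.2 The RSB expectation

A *trial* consists of exponents $0<x_1<\dots<x_K<1$, with $K\ge0$, and a measurable magnetization $m(U_0,\dots,U_K)\in[-1,1]$. The $U_k$ are independent uniform variables, and $k$ is called the level. Different sites use independent copies of them. Couplings and fields belong to level $0$.

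Let $\Psi$ depend on finitely many sites, with $|\Psi|$ bounded by an integrable function of level $0$. Let $\mathbb E_k$ integrate level $k$. The RSB expectation of $\Psi$ is defined by
$$Y_K=\Psi,\qquad Y_{k-1}=\frac1{x_k}\log\mathbb E_k e^{x_kY_k},\qquad \mathcal R(\Psi)=\mathbb EY_0 .$$
Put $W_k=e^{x_k(Y_k-Y_{k-1})}$. We use three standard facts.

**(R1)** Inserting a level on which nothing depends does not change $\mathcal R$. Thus finitely many trials can be given common exponents. Levels with equal exponents can be merged. A level with exponent $1$ can be integrated out of $m$ when $e^\Psi$ is affine in each magnetization.

**(R2)** We have $\mathcal R(\Psi+\Psi')=\mathcal R(\Psi)+\mathcal R^\Psi(\Psi')$, where $\mathcal R^\Psi$ uses $\mathbb E_k[W_k\,\cdot\,]$ in place of $\mathbb E_k$. This follows by backward induction. For functions of disjoint sets of sites, $\mathcal R$ is additive and the densities $W_k$ multiply.

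**(R3)** Let $(v_\alpha)_{\alpha\in\mathbb N^K}$ be the Ruelle cascade with these exponents. Place independent level-$k$ variables at the nodes of depth $k$, and evaluate $\Psi(\alpha)$ along the path to $\alpha$. Then [15, Chapters 2 and 4]:

- $\mathcal R(\Psi)=\mathbb E\log\sum_\alpha v_\alpha e^{\Psi(\alpha)}$.
- Leaves sampled with weights proportional to $v_\alpha e^{\Psi(\alpha)}$ have a genealogy whose averaged law does not depend on $\Psi$. Two leaves share their level-$k$ ancestor with probability $1-x_k$.
- $\mathbb E|\log\sum_\alpha v_\alpha e^{\Psi(\alpha)}-Y_0|$ is bounded in terms of the exponents alone. Indeed, multiplying the unnormalized weights by $e^{\Psi(\alpha)-Y_0}$ preserves the law of their sum.

The next estimate is the discrete form of a continuity result of [10].

**Lemma 2.1.** *If $|\Psi|\le M$ and $x,x'$ are nondecreasing sequences in $(0,1]$, then $|\mathcal R_x(\Psi)-\mathcal R_{x'}(\Psi)|\le4M^2e^{6M}\max_k|x_k-x_k'|$.*

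*Proof.* Summation by parts gives $W_1\cdots W_{k-1}\le e^{2M}$. Also
$$\mathbb E_kW_k\log W_k\le\operatorname{Var}_kW_k\le x_k^2e^{4M}\operatorname{Var}_kY_k.$$
Hence
$$0\le\frac{\partial\mathcal R}{\partial x_k}=\frac1{x_k^2}\mathbb E[W_1\cdots W_k\log W_k]\le e^{6M}\,\mathbb E\operatorname{Var}_kY_k .$$
The sequence $M-Y_k$ is a submartingale in $[0,2M]$, so $\sum_k\mathbb E\operatorname{Var}_kY_k\le4M^2$. Integrate along the segment from $x$ to $x'$. ∎

### 2.3 The space of order parameters

The multi-overlaps of a trial $\pi$ are $q_\pi(\alpha^1,\dots,\alpha^{2n})=\mathbb E\prod_\ell m(\alpha^\ell)$. They depend only on the genealogy of the leaves. For two trials on independent sites and $n\ge1$, set
$$k_n(\pi,\pi')=\mathbb E\Big(\sum_\alpha v_\alpha m(\alpha)m'(\alpha)\Big)^{2n}=\mathbb E\sum_{\alpha^1,\dots,\alpha^{2n}}v_{\alpha^1}\cdots v_{\alpha^{2n}}\,q_\pi q_{\pi'} .$$
If $\varsigma$ is a fair sign at level $0$ and $|a|<1$, then (R3) gives
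$$\mathcal R\big(\log(1+a\varsigma mm')\big)=-\sum_{n\ge1}\frac{a^{2n}}{2n}k_n(\pi,\pi').\tag{2.1}$$
In particular $k_n$ is unaffected by the operations in (R1). It is a positive semidefinite kernel with values in $[0,1]$.

Let $w_n=\mathbb E\theta^{2n}/(2n)$, so that $w_n>0$ and $\sum_nw_n=\kappa$. Define
$$(\pi,\pi')=\sum_nw_nk_n(\pi,\pi')=-\mathcal R\big(\log(1+\theta mm')\big).$$
We regard trials as vectors in the Hilbert space generated by this kernel. Each $k_n$ extends to a bounded bilinear form on that space. The space $\mathcal M$ of *order parameters* is the closure of the set of trials.

**Lemma 2.2.** *$\mathcal M$ is convex and compact. On $\mathcal M$ we have $\|\pi\|^2\le\kappa$ and $\|\pi-\pi'\|^2\le2\kappa$.*

*Proof.* The bounds follow from $0\le(\pi,\pi')\le\kappa$. Choosing between two trials with a level-$0$ coin realizes their convex combination.

Let $\pi^\flat$ be the trial obtained by rounding the exponents of $\pi$ up to multiples of $1/L$. Rounding turns both pairs $(\pi,\pi)$ and $(\pi,\pi^\flat)$ into the pair $(\pi^\flat,\pi^\flat)$. Lemma 2.1 and (2.1) with $a=1/2$ therefore give
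$$\sum_n\frac{4^{-n}}{2n}\,k_n(\pi-\pi^\flat,\pi-\pi^\flat)\le \frac CL .$$
Each of these values of $k_n$ is at most $2$, and $(w_n)$ is summable. Hence
$$\sup_\pi\|\pi-\pi^\flat\|\to0\quad\text{as }L\to\infty.\tag{2.2}$$
For fixed $L$ and $n$ there are finitely many genealogies, so $k_n$ has finite rank on the rounded trials. These trials thus form a totally bounded set, and (2.2) gives compactness. ∎

An order parameter of [10] is a pair consisting of a Brownian functional $h$ and a nondecreasing function $x:[0,1]\to[0,1]$. Rounding $x$ up to dyadic grids produces trials with $m=\tanh\beta h$, and these converge in $\mathcal M$ by (2.2). Every trial arises from such a pair. The order parameters of [10] therefore form a dense subset of $\mathcal M$.

### 2.4 The self-consistency equation

For trials $\pi_1,\dots,\pi_k$ on independent sites, put
$$z_\pm=e^{\pm\beta B}\prod_{i\le k}(1\pm\theta_im_i),\qquad V(\pi_1,\dots,\pi_k)=\mathcal R\big(\log(z_++z_-)\big).$$
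Let $\mathcal T(\pi_1,\dots,\pi_k)$ be the magnetization $\hat m=(z_+-z_-)/(z_++z_-)$, with its levels reweighted by the densities $W$ of $\log(z_++z_-)$. This is again a trial, since successive conditional laws can be generated from uniform variables. By (R2),
$$V(\pi,\pi_1,\dots,\pi_k)=V(\pi_1,\dots,\pi_k)-\big(\pi,\mathcal T(\pi_1,\dots,\pi_k)\big).\tag{2.3}$$
As $V$ is symmetric, it is affine and $\sqrt\kappa$-Lipschitz in each argument. Moreover,
$$\|\rho-\rho'\|^2\le2\sup_{\pi\in\mathcal M}|(\pi,\rho-\rho')|\qquad(\rho,\rho'\in\mathcal M).\tag{2.4}$$
So $V$ and $\mathcal T$ extend to continuous multi-affine maps on powers of $\mathcal M$.

Write $\pi^k$ for $k$ equal arguments. The free energy functional and the cavity map are
$$\Phi(\pi)=\frac{c\kappa}2+V(\pi^c)+\frac c2\|\pi\|^2,\qquad T\pi=\mathcal T(\pi^{c-1}).$$
Thus $\Phi$ is the vertex contribution minus $c/2$ times the edge contribution. For $B=0$ it agrees, up to the constant $\log2$, with the functional of [10], which is also continuous under uniform approximation of $x$.

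By (2.3), the derivative of $\Phi$ at $\pi$ in a direction $\delta\in\mathcal M-\pi$ is
$$D\Phi(\pi)\delta=c\,(\pi-T\pi,\delta).\tag{2.5}$$
Taking $\delta=T\pi-\pi$ shows that every local minimizer solves the *self-consistency equation* $T\pi=\pi$.

## 3 The physical variational problem

This section states the results. We will see in Corollary 4.3 that the limit $F$ exists and equals $\min_{\mathcal M}\Phi$.

The functional need not be convex. For $B=0$ the paramagnet $m\equiv0$ solves the self-consistency equation, and
$$\frac{d^2}{dp^2}\Phi(p\pi)\Big|_{p=0}=c\sum_nw_n\big(1-(c-1)\mathbb E\theta^{2n}\big)k_n(\pi,\pi).$$
When $(c-1)\mathbb E\theta^2>1$, this is negative for a small constant magnetization. Jensen's inequality nevertheless holds if the linear mean is replaced by a suitable point.

**Theorem 3.1.** *Let $c\ge3$ and assume the conditions of Section 2.1. For every Borel probability measure $\mu$ on $\mathcal M$ there is $\bar\pi\in\mathcal M$ such that*
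$$\Phi(\bar\pi)\le\int\Phi\,d\mu,\qquad \|\bar\pi-\rho\|^2\le\int\|\pi-\rho\|^2\,d\mu(\pi)\quad\text{for all }\rho\in\mathcal M .$$

**Corollary 3.2.** *Under the same assumptions, let $\rho\in\mathcal M$.*

1. *For $0<r\le\sqrt{2\kappa}$,*
$$0\le\Phi(\rho)-F\le\frac{2\kappa}{r^2}\Big(\Phi(\rho)-\min_{\|\pi-\rho\|\le r}\Phi(\pi)\Big).$$
2. *The following are equivalent: $\Phi(\rho)=F$; $\rho$ is a local minimizer of $\Phi$; and*
$$\liminf_{\pi\to\rho}\frac{\Phi(\pi)-\Phi(\rho)}{\|\pi-\rho\|^2}\ge0 .$$
3. *Any $\pi_0,\pi_1\in\mathcal M$ are joined by a continuous path with $\Phi(\pi_p)\le(1-p)\Phi(\pi_0)+p\Phi(\pi_1)$. In particular the sublevel sets, including the set of minimizers, are path connected.*

By density, it suffices to test local minimality on trials, with no bound on their number of steps. Part 1 also shows that repeated minimization over balls of radius $r$ drives $\Phi$ to $F$ from any starting point. Each step multiplies the error by at most $1-r^2/(2\kappa)$.

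Call a solution $\rho$ of the self-consistency equation *linearly stable* if
$$\Big(\delta,\frac d{dp}T(\rho+p\delta)\Big|_{p=0}\Big)\le\|\delta\|^2\quad\text{for all }\delta\in\mathcal M-\rho .$$

**Theorem 3.3.** *Suppose in addition that $c=3$, or that $c$ is even and $B$ is distributed as the sum of two i.i.d. symmetric variables. Then the self-consistency equation has exactly one linearly stable solution in $\mathcal M$. This solution is the unique minimizer of $\Phi$.*

## 4 The cavity method with hierarchical boundary fields

We now cut a fraction of the edges and attach trial magnetizations to the exposed ends. We compute the free energy of this system, then deduce the convexity property needed in Section 5.

### 4.1 The enriched model

Assume until Section 4.4 that $J$ and $B$ are bounded. Fix $t\in(0,1]$ and a trial $\rho$ with magnetization $m$. Take $N$ vertices with $c$ half-edges each, for large $N$. There are two kinds of factors, with independent Poisson counts:

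- *edges* $1+\theta\sigma\sigma'$, with mean number $e_N=tcN/2-N^{9/10}$;
- *terminals* $1+\theta\sigma m(\alpha)$, with mean number $(1-t)cN$.

Each factor has its own coupling, and each terminal has its own copy of $m$. The spin arguments of the factors are assigned uniformly to distinct half-edges. Set
$$Z=\sum_\alpha v_\alpha\sum_\sigma e^{\beta\sum_iB_i\sigma_i}\prod\text{factors},\qquad a_N=\mathbb E\log Z,$$
with $Z=1$ if there are too few half-edges. Brackets denote the Gibbs average over $(\alpha,\sigma)$.

At least $N^{9/10}$ half-edges stay free, except with probability smaller than any power of $N$. Since $\log Z=O(N)$, we can ignore this exception here and in the variants below. Attaching a new factor to uniformly chosen free half-edges gives the model with that count increased by one.

**Proposition 4.1.** *For bounded $J$ and $B$, the sequence $a_N/N$ converges to*
$$G_t(\rho):=\min_{\pi\in\mathcal M}\Big\{V\big((t\pi+(1-t)\rho)^c\big)+\frac{tc}2\|\pi\|^2\Big\}.$$

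### 4.2 The upper bound

We use the interpolation of [4, 5]. Fix a trial $\pi$ and put it on the same cascade as $\rho$. For $s\in[0,1]$, give the edges mean $se_N$, and add terminals of type $\pi$ with mean $2(1-s)e_N$.

Let $R_n$ be the average of $\sigma^1\cdots\sigma^{2n}$ over the free half-edges. Expanding the logarithm shows that one more edge, or one more $\pi$-terminal, changes $\mathbb E\log Z$ by
$$-\sum_nw_n\mathbb E\langle R_n^2\rangle+o(1)\qquad\text{or}\qquad-\sum_nw_n\mathbb E\langle R_nq_\pi\rangle+o(1),$$
respectively. By (R3), $\sum_nw_n\mathbb E\langle q_\pi^2\rangle=\|\pi\|^2$. Hence, uniformly in $s$,
$$\frac d{ds}\mathbb E\log Z=e_N\Big(\|\pi\|^2-\sum_nw_n\mathbb E\langle(R_n-q_\pi)^2\rangle+o(1)\Big)\le\frac{tcN}2\|\pi\|^2+o(N).$$
At $s=0$ there are no edges. By (R2), each vertex then contributes $V((t\pi+(1-t)\rho)^c)+o(1)$. Since trials are dense, $\limsup a_N/N\le G_t(\rho)$.

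### 4.3 The lower bound

Let $\mathsf S$ be a finite set. Let $X=(X_i^\ell)$ be an $\mathsf S$-valued array, separately exchangeable in the sites $i$ and the replicas $\ell$. Brackets denote the replica average in its Aldous–Hoover representation. The *Franz–De Sanctis identities* are
$$\mathbb E\frac{\big\langle\Gamma\,\varphi(X_I^1)\prod_{\ell\le n}g(X_I^\ell)\big\rangle}{\langle g(X_I)\rangle^n}=\mathbb E\langle\Gamma\rangle\;\mathbb E\frac{\langle\varphi(X_I)g(X_I)\rangle}{\langle g(X_I)\rangle}.\tag{4.1}$$
Here $n\ge1$, $I$ is a finite set of sites, and $\varphi$ and $g>0$ are functions on $\mathsf S^I$. The function $\Gamma$ depends on the first $n$ replicas at finitely many sites outside $I$.

An $\mathsf S$-valued trial is a trial whose magnetization is a probability measure on $\mathsf S$. It generates an array as follows: each replica draws a leaf from the cascade, and the spins are then drawn independently from the magnetizations. The multi-overlaps of an array are the limiting site averages of products $\prod_\ell f_\ell(X_i^\ell)$.

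**Theorem 4.2** (Panchenko [9, Theorem 1.1]). *If $X$ satisfies all the identities (4.1), there are $\mathsf S$-valued trials whose arrays converge in law to $X$. Along this sequence, the joint law of any finite family of multi-overlaps also converges.*

Both $a_N/N$ and $G_t(\rho)$ are continuous under uniform approximation of $m$, uniformly in $N$. We may therefore assume that $m$ takes finitely many values.

List the free half-edges in random order. To the $i$-th one associate
$$X_i=\big(\sigma_i,\,m_i(\alpha),\,\eta_{i,1}(\alpha),\dots,\eta_{i,K}(\alpha)\big)\in\mathsf S .$$
Here $\sigma_i$ is the spin at that half-edge and $m_i$ is a fresh copy of $m$. The *marker* $\eta_{i,k}(\alpha)$ is a fresh fair sign attached to the level-$k$ ancestor of $\alpha$. By (R3), the coordinates $(m,\eta)$ of the replicas have the same law as under the bare cascade.

For an array of this form define
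$$\mathcal B(X)=\mathbb E\log\Big\langle\sum_{\tau=\pm1}e^{\beta B\tau}\prod_{i\le c}(1+\tau\theta_i\xi_i)\Big\rangle-\frac{tc}2\,\mathbb E\log\langle1+\theta\sigma_1\sigma_2\rangle .$$
In this formula independent quenched coins set $\xi_i=\sigma_i$ with probability $t$, and $\xi_i=m_i$ otherwise. By polynomial approximation of $\log y$ and $y^{-n}$, both $\mathcal B$ and the terms in (4.1) are continuous in the law of the array.

**Step 1: perturbation.** Fix $b\in(0,1]$ and finitely many tests $(I_p,g_p,\varphi_p)$, $p\le P$. For each $p$, add a Poisson number of factors $g_pe^{u_p\varphi_p}$, with mean $N^{7/10}$. Each occupies $|I_p|$ half-edges and has its own copies of $(m,\eta)$. Let $a_N(u)$ be the new value of $\mathbb E\log Z$. Then $a_N(u)=a_N+o(N)$, and the coordinates $(m,\eta)$ keep their law.

Uniformly for $u\in[-1,2]^P$,
$$\mathbb E|\log Z-a_N(u)|=O(\sqrt N).\tag{4.2}$$
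To see this, use (R3) to replace $\log Z$ by $Y_0$. The latter changes by $O(1)$ if two half-edges are exchanged, if the level-$0$ data of one vertex or factor are resampled, or if one factor is added. Given the counts, Azuma's inequality bounds its fluctuations by $O(\sqrt N)$. The counts also fluctuate by $O(\sqrt N)$.

**Step 2: the identities.** Let $H_p$ be the sum of $\varphi_p$ over the factors of type $p$. Use primes for derivatives in $u_p$, keeping the other parameters fixed. Then
$$a_N'=\mathbb E\langle H_p\rangle=O(N^{7/10}),\qquad a_N''=\mathbb E\big\langle(H_p-\langle H_p\rangle)^2\big\rangle .$$
Convexity of $\log Z$ in $u_p$ and (4.2) give, for $0<y\le1$,
$$\mathbb E\big|\langle H_p\rangle-\mathbb E\langle H_p\rangle\big|\le a_N'(u_p+y)-a_N'(u_p-y)+C\sqrt N/y .$$
Take $y=N^{-1/10}$ and integrate in $u_p$. It follows that
$$\epsilon_N(u):=N^{-7/10}\sum_p\mathbb E\big\langle|H_p-\mathbb E\langle H_p\rangle|\big\rangle$$
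has average $O(N^{-1/10})$ over $u\in[0,b]^P$.

Evaluate $H_p$ on the first replica. By Poisson integration by parts, $N^{-7/10}\mathbb E\langle\Gamma H_p\rangle$ equals, up to $o(1)$, the left side of (4.1) with $g=g_pe^{u_p\varphi_p}$ and $\varphi=\varphi_p$. Applying this also with $\Gamma=1$ proves (4.1) for these tests, with error at most $\|\Gamma\|_\infty\epsilon_N(u)+o(1)$.

**Step 3: adding a vertex.** Following [16, 6], we show that, uniformly in $u$,
$$a_{N+1}(u)-a_N(u)=\mathcal B(X)+o(1),\tag{4.3}$$
where $X$ is the array of the perturbed $N$-vertex model.

Delete the last vertex of the $(N+1)$-vertex model, with all the factors that touch it. This changes $\log Z$ by $O(1)$. Given the deleted factors and the remaining counts, what is left is the uniform $N$-vertex model. The other ends of the deleted edges are uniform among its free half-edges.

Up to $o(1)$ in total variation, the deleted factors are $D$ edges without loops and $c-D$ terminals, where $D\sim\mathrm{Bin}(c,t)$ is independent of the original counts. A bounded shift of a Poisson count of order $N$ changes its law by $o(1)$ in total variation. Every bounded increment may therefore be evaluated in the $N$-vertex Poisson model.

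Restoring the vertex gives the first term of $\mathcal B$. After the deletion, the mean counts exceed those of the $N$-vertex model by
$$\frac{tc}2-tc+o(1)\ \text{ edges},\qquad o(1)\ \text{ terminals},\qquad o(1)\ \text{ perturbation factors}.$$
Adding or removing these one at a time gives the second term of $\mathcal B$. This proves (4.3).

**Step 4: the limit.** Put $\underline a=\liminf a_N/N$. Along a subsequence, the $u$-average of (4.3) is at most $\underline a+o(1)$. Choose $u$ so that $\mathcal B(X)+N^{1/20}\epsilon_N(u)$ is at most its average. Since $\mathcal B$ is bounded, we get $\epsilon_N(u)\to0$ and $\mathcal B(X)\le\underline a+o(1)$.

Pass to a limiting array. Then let the tests exhaust a countable dense family, let $b\to0$, and pass to a further limit. The resulting array $X$ satisfies all the identities (4.1), has $\mathcal B(X)\le\underline a$, and has the prescribed law in the coordinates $(m,\eta)$.

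Apply Theorem 4.2. In the $j$-th approximating trial, let $\pi_j$ and $\rho_j$ be the trials given by the conditional means of the coordinates $\sigma$ and $m$. The expressions inside the brackets of $\mathcal B$ are affine in each site. Hence
$$\mathcal B(X)=\lim_j\Big\{V\big((t\pi_j+(1-t)\rho_j)^c\big)+\frac{tc}2\|\pi_j\|^2\Big\}.\tag{4.4}$$

**Step 5: $\rho_j$ converges to $\rho$.** Put the $j$-th trial and $\rho$ on a common cascade. For two replicas, let $Q_{j,k}$ be the overlap of the $k$-th marker in the $j$-th trial. Let $Q_k$ be the indicator that they share their ancestor at the level with exponent $x_k$.

Both variables are nondecreasing functions of the depth of the last common ancestor. For $Q_{j,k}$ this holds because it is the second moment of a martingale at that depth. Thus $\mathbb E|Q_{j,k}-Q_k|$ is the $1$-Wasserstein distance between their laws. It tends to zero by Theorem 4.2.

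For $2n$ replicas we have $q_\rho=f_n(Q)$, where $Q$ collects the indicators over all levels and pairs. Extend $f_n$ to a bounded continuous function. In $X$, the multi-overlap of $m$ equals $f_n$ of the marker overlaps. Joint convergence in Theorem 4.2 gives $\mathbb E|q_{\rho_j}-f_n(Q_j)|^2\to0$. Consequently
$$k_n(\rho_j-\rho,\rho_j-\rho)=\mathbb E|q_{\rho_j}-q_\rho|^2\to0\quad\text{for every }n.$$
So $\rho_j\to\rho$, and (4.4) yields $\underline a\ge G_t(\rho)$. Proposition 4.1 is proved. ∎

### 4.4 Two consequences

We return to integrable $J$ and $B$. For $|y|\le1$, the function $J\mapsto\log(1+y\tanh\beta J)$ is $2\beta$-Lipschitz. Truncating $J$ and $B$ at a high level therefore changes $V$, $\|\cdot\|^2$, $\Phi$, $G_t$ and $N^{-1}\mathbb E\log Z_N$ by uniformly small amounts. It is enough to prove the next two statements in the bounded case.

**Corollary 4.3.** *The limit $F$ exists and equals $\min_{\mathcal M}\Phi$.*

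*Proof.* Take $t=1$. Completing the pairing costs $o(N)$, and the factors $\cosh\beta J$ contribute $cN\kappa/2$. The pairing is simple with probability bounded away from zero [17]. By concentration, conditioning on this event does not change the limit. ∎

For a trial $\gamma$, let $\gamma_a$ be the trial whose magnetization is multiplied by $a$. Then
$$(\pi,\gamma_a)=\sum_nw_na^{2n}k_n(\pi,\gamma),\qquad\|\gamma_a\|^2=\sum_nw_na^{4n}k_n(\gamma,\gamma).\tag{4.5}$$

**Corollary 4.4.** *Let $\rho\in\mathcal M$, let $\gamma$ be a trial, and let $p\in[0,1]$. Then $a\mapsto G_t((1-p)\rho+p\gamma_a)+8ca^2$ is convex on $[0,3/4]$.*

*Proof.* By continuity of $G_t$ we may assume that $\rho$ is a trial. In the enriched model, the logarithm of each terminal has second derivative at least $-16$ in $a$. The second derivative of $\log Z$ is the Gibbs average of the sum of these derivatives, plus a variance. So $a_N/N+8ca^2$ is convex. Now apply Proposition 4.1. ∎

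## 5 The global minimum condition

We first prove uniqueness for penalized problems, and then deduce Theorem 3.1. We use an elementary fact.

**(D)** Suppose that $g$ is the sum of a convex function and a smooth function. Suppose that $g\le h$, with equality at an interior point where $h$ is differentiable. Then $g$ is differentiable there and has the same derivative as $h$.

Indeed, at that point $g_+'\le h'\le g_-'\le g_+'$.

### 5.1 Penalized problems

**Lemma 5.1.** *Let $\rho\in\mathcal M$, $\lambda>0$ and $t=c/(c+2\lambda)$. Then*
$$\min_{\pi\in\mathcal M}\big\{\Phi(\pi)+\lambda\|\pi-\rho\|^2\big\}=G_t(\rho)+\frac{c\kappa}2+\frac c2(1-t)\|\rho\|^2 .$$

*Proof.* By (2.5), the gradient of the expression in braces is $(c/t)(\pi-tT\pi-(1-t)\rho)$. The point $tT\pi+(1-t)\rho$ lies in $\mathcal M$, so a minimizer must equal it. We may therefore restrict to $\pi=t\pi'+(1-t)\rho$ with $\pi'\in\mathcal M$. For such points,
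$$\frac c2\|\pi\|^2+\lambda\|\pi-\rho\|^2=\frac{tc}2\|\pi'\|^2+\frac c2(1-t)\|\rho\|^2 .\qquad∎$$

Fix a dense sequence of trials $\gamma^j$. For $\varepsilon>0$ set
$$\Phi_\varepsilon(\pi)=\Phi(\pi)+\varepsilon\sum_{j\ge1}2^{-j}\|\pi-\gamma^j_{1/2}\|^2 .$$
Then $\Phi\le\Phi_\varepsilon\le\Phi+2\kappa\varepsilon$.

**Proposition 5.2.** *For $\rho_1,\dots,\rho_k\in\mathcal M$ and $s_1,\dots,s_k\ge0$, the functional $\Phi_\varepsilon(\pi)+\sum_is_i\|\pi-\rho_i\|^2$ has a unique minimizer.*

*Proof.* A minimizer exists by compactness. Fix $j$, replace $\gamma^j_{1/2}$ by $\gamma^j_a$, and call the resulting functional $L(\pi,a)$. Completing the square gives
$$L(\pi,a)=\Phi(\pi)+\lambda\big\|\pi-(1-p)\rho-p\gamma_a^j\big\|^2+\psi(a).$$
Here $\lambda=\varepsilon+\sum_is_i$ and $p=\varepsilon2^{-j}/\lambda$. The point $\rho\in\mathcal M$ is the weighted mean of the other centers, and $\psi$ is smooth by (4.5).

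By Lemma 5.1 and Corollary 4.4, $\min_\pi L(\pi,a)$ is the sum of a convex function and a smooth function. If $\pi$ is a minimizer at $a=1/2$, then $L(\pi,\cdot)$ touches this function from above. By (D), $\partial_aL(\pi,1/2)$ is the same for all minimizers.

For two minimizers $\pi,\pi'$, formula (4.5) now gives
$$\sum_nn4^{-n}w_n\,k_n(\pi-\pi',\gamma^j)=0\quad\text{for every }j.$$
By density we may replace $\gamma^j$ by $\pi$ and by $\pi'$. Subtracting the two identities shows that $k_n(\pi-\pi',\pi-\pi')=0$ for all $n$. Hence $\pi=\pi'$. ∎

### 5.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* By compactness it suffices to treat finitely many points $\rho_1,\dots,\rho_k$. Put
$$f_i(\pi)=\|\pi-\rho_i\|^2-\int\|\pi'-\rho_i\|^2\,d\mu(\pi'),$$
and for $s\in[0,\infty)^k$ let
$$g(s)=\min_\pi\big\{\Phi_\varepsilon(\pi)+s\cdot f(\pi)\big\}.$$
Since $\int f\,d\mu=0$, we have
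$$g(s)\le\int\Phi\,d\mu+2\kappa\varepsilon .\tag{5.1}$$

The minimizer $\pi(s)$ is unique by Proposition 5.2, so it is continuous in $s$ by compactness. The inequalities
$$(s'-s)\cdot f(\pi(s'))\le g(s')-g(s)\le(s'-s)\cdot f(\pi(s))$$
then show that $\nabla g(s)=f(\pi(s))$, with one-sided derivatives on the boundary.

By (5.1), the function $g(s)-\varepsilon|s|^2/2$ has a maximizer $s$. At that point,
$$f_i(\pi(s))\le\varepsilon s_i,\qquad\text{with equality if }s_i>0 .$$
Comparison with $s=0$ gives $\varepsilon|s|^2/2\le\max\Phi-\min\Phi+2\kappa\varepsilon$. Thus $f_i(\pi(s))\le C\sqrt\varepsilon$ for $\varepsilon\le1$. Also $s\cdot f(\pi(s))=\varepsilon|s|^2\ge0$, so
$$\Phi(\pi(s))\le g(s)\le\int\Phi\,d\mu+2\kappa\varepsilon .$$
Any limit point of $\pi(s)$ as $\varepsilon\to0$ has the required properties. ∎

*Proof of Corollary 3.2.* Let $\pi_*$ be a minimizer, so that $\Phi(\pi_*)=F$. Apply Theorem 3.1 to the measure with mass $1-p$ at $\rho$ and mass $p$ at $\pi_*$. This gives $\bar\pi$ with
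$$\|\bar\pi-\rho\|^2\le2\kappa p,\qquad\Phi(\bar\pi)\le\Phi(\rho)-p\,(\Phi(\rho)-F).$$
The choice $p=r^2/(2\kappa)$ proves part 1.

If $\Phi(\rho)>F$, letting $p\to0$ shows that the lower limit in part 2 is at most $-(\Phi(\rho)-F)/(2\kappa)<0$. The other implications in part 2 are immediate.

For part 3, define $\pi_p$ at dyadic $p$ by repeatedly applying Theorem 3.1 to the uniform measure on two consecutive points. The bound on $\Phi(\pi_p)$ follows by induction. Consecutive points of generation $j$ are at distance at most $2^{-j/2}\|\pi_1-\pi_0\|$. These bounds are summable, so the path extends continuously to $[0,1]$. ∎

## 6 Uniqueness of the stable solution

Theorem 3.3 follows from two lemmas about straight segments in $\mathcal M$. The first holds for every connectivity and field.

**Lemma 6.1.** *The set of minimizers of $\Phi$ contains no nontrivial segment.*

*Proof.* Replace $J$ by $aJ$, with $a>0$, and write $w_n(a)$, $\kappa(a)$, $F(a)$ and $\Phi^a$. The space $\mathcal M$ does not change, because a sequence of trials is Cauchy exactly when it is Cauchy for each $k_n$. The derivatives
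$$w_n'(a)=\mathbb E\frac{\beta J\tanh^{2n-1}(a\beta J)}{\cosh^2(a\beta J)}$$
are positive and continuous, with continuous sum $\kappa'(a)$. By Dini's theorem their series converges locally uniformly.

Give the $c$ couplings in $V(\pi^c)$ separate scales $a_1,\dots,a_c$. By (2.3), the derivative in $a_1$ is $-\sum_nw_n'(a_1)k_n(\pi,T\pi)$, where $T\pi$ is computed with the other scales. The function $V$ is Lipschitz in the scales, uniformly in its arguments. By (2.3) and (2.4), $T\pi$ is therefore continuous in the scales, and $V$ is continuously differentiable in them. At a solution of $T\pi=\pi$ we obtain
$$\partial_a\Phi^a(\pi)\big|_{a=1}=\frac c2\kappa'(1)-\frac c2\sum_nw_n'(1)\,k_n(\pi,\pi).$$

The function $F(a)$ is convex and equals $\min\Phi^a$. By (D), the last sum takes the same value at all minimizers. But this sum is strictly convex along every nontrivial segment. ∎

**Lemma 6.2.** *Under the assumptions of Theorem 3.3, the fourth derivative of $\Phi$ along any segment in $\mathcal M$ is nonpositive.*

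*Proof.* Along a segment $\pi_p=\pi_0+p\delta$, the functional is a polynomial of degree at most $c$. This settles the case $c=3$.

Let $c=2d\ge4$ and $B=B'+B''$, with $B',B''$ i.i.d. and symmetric. By continuity we may assume that the endpoints are trials. Split the vertex into two halves, each with $d$ neighbors and one of the two fields. Write $V'$ and $\mathcal T'$ for the maps of Section 2.4 with field $B'$. With primes on $z$ and $\hat m$ marking the second half,
$$z_+z_+'+z_-z_-'=\tfrac12(z_++z_-)(z_+'+z_-')(1+\hat m\hat m').$$

Reversing the couplings and the field of one half preserves their law and the weight $z_++z_-$, and changes the sign of $\hat m$. Given the couplings and fields, $|\hat m|$ is bounded away from $1$. So the expansion (2.1) applies with $a=1$. For lists $A,A'$ of $d$ trials, (R2) gives
$$V(A,A')=V'(A)+V'(A')-\log2-\sum_n\frac1{2n}k_n\big(\mathcal T'(A),\mathcal T'(A')\big).$$

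Take the difference $\delta$ in two arguments of each half. The first three terms cancel. With $\xi=\mathcal T'(\delta,\delta,\pi_p^{d-2})$ we get
$$V(\delta,\delta,\delta,\delta,\pi_p^{c-4})=-\sum_n\frac1{2n}k_n(\xi,\xi)\le0 .$$
The fourth derivative of $\Phi(\pi_p)$ is $c(c-1)(c-2)(c-3)$ times the left side. ∎

*Proof of Theorem 3.3.* Let $\pi_0$ be a minimizer. It solves the self-consistency equation, so all its first derivatives vanish by (2.5). Its second derivatives along segments are then nonnegative, which is exactly linear stability.

Let $\pi_1$ be any linearly stable solution, and put $f(p)=\Phi((1-p)\pi_0+p\pi_1)$. Then
$$f'(0)=f'(1)=0,\qquad f''(0)\ge0,\qquad f''(1)\ge0 .$$
By Lemma 6.2, $f''$ is concave, so it is nonnegative on $[0,1]$. Thus $f'$ is nondecreasing and vanishes at both ends, and $f$ is constant. The whole segment consists of minimizers, so $\pi_1=\pi_0$ by Lemma 6.1. ∎

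For $c=3$, this last argument is the familiar one showing that the local minima of a cubic polynomial form a convex set [18].

## Conclusions and outlooks

For symmetric integrable couplings and every connectivity, a solution of the self-consistency equation gives the equilibrium free energy exactly when it is a local minimum in $\mathcal M$. This is the sense in which the conjecture of [10] holds. Under the assumptions of Theorem 3.3, linear stability is enough and the solution is unique.

Two questions remain open here. For odd $c\ge5$, and for even $c$ with a general field, we have shown that the minimizers form a path-connected set containing no segment, but not that this set is a single point. Also, the minimum is attained in the closure of the Brownian order parameters of [10], and we have not shown that a minimizer is itself a functional of one Brownian motion.

## References

1. F. Guerra, Comm. Math. Phys. 233 (2003); M. Talagrand, *The Parisi formula*, Ann. of Math. 163 (2006).
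2. A. Auffinger, W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. 335 (2015).
3. M. Mézard, G. Parisi, *The Bethe lattice spin glass revisited*, Eur. Phys. J. B 20 (2001).
4. S. Franz, M. Leone, J. Stat. Phys. 111 (2003); D. Panchenko, M. Talagrand, Probab. Theory Related Fields 130 (2004).
5. S. Franz, M. Leone, F. L. Toninelli, arXiv:cond-mat/0307367; M. Lelarge, M. Oulamara, arXiv:1708.02457.
6. A. Coja-Oghlan, W. Perkins, *Spin systems on Bethe lattices*, arXiv:1808.03440.
7. OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026), github.com/openai/math.
8. D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545.
9. D. Panchenko, *The Mézard–Parisi ansatz via the Franz–De Sanctis identities*, arXiv:2612.20232.
10. F. Concetti, thesis, arXiv:1911.00557; see also arXiv:1712.00367 and arXiv:2508.17049.
11. J.-C. Mourrat, D. Panchenko, *Extending the Parisi formula along a Hamilton–Jacobi equation*, Electron. J. Probab. 25 (2020).
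12. D. Panchenko, *On differentiability of the Parisi formula*, Electron. Commun. Probab. 13 (2008).
13. V. Klee, *Convexity of Chebyshev sets*, Math. Ann. 142 (1961).
14. *The independence ratio of random regular graphs and the limits of factors of iid*, arXiv:2612.51040.
15. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.
16. M. Aizenman, R. Sims, S. Starr, Phys. Rev. B 68 (2003).
17. N. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics, 1999.
18. A. A. Ahmadi, J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math. 397 (2022).
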